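# Universe-Free Simplicial Type Theory with Extensionality: Complete at Order Two, Incompletable at Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplicial type theory (RSTT), the theory behind the proof assistant Rzk, is sound for ∞-categories and, more generally, for simplicial objects in any ∞-topos. We ask for the converse: which true statements have a synthetic proof?

We consider RSTT without universes and with its two extensionality axioms. Statements have type and term parameters and concrete shapes. We classify them by their *order*, the depth to which function types are nested on the left.

We prove that a *Horn* statement (hypotheses of order at most one, conclusion of order zero) is provable as soon as it is true in simplicial spaces. So every theorem of ordinary ∞-category theory that has this form has a synthetic proof. A statement of order at most two is provable exactly when it is true in the simplicial objects of every ∞-topos, over every base object. The bound is sharp: at order three, the statements true in this sense are not recursively enumerable, so no sound effective calculus proves them all.

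## 1 Introduction

In this paper, we determine up to which order the synthetic theory of ∞-categories is complete for the analytic one. The synthetic theory is that of Riehl and Shulman [RS17], without universes, and with function extensionality and relative function extensionality. We call it RSTT⁺.

A *statement* is a type that depends on finitely many type-family and term parameters, with all shapes concrete. It is *valid* if it holds in the simplicial objects of every ∞-topos, for parameters varying over any base object. Our results are as follows.

| Statements | Result | |
|---|---|---|
| Horn | provable ⇔ true in simplicial spaces | Theorem 5.7 |
| order ≤ 2 | provable ⇔ valid | Theorem 5.10 |
| order ≤ 3 | validity is not recursively enumerable | Theorem 6.1 |

### 1.1 Background on Simplicial Type Theory and Its Models

RSTT adds a directed interval, shapes, and extension types to Martin-Löf type theory. Its *Rezk types* play the role of ∞-categories. Kudasov, Sim, and Ahrens [KSA26] describe its implementation in Rzk. They make the notion of a schematic statement precise through a meta-theoretic parameter layer, and they translate every RSTT derivation into declarative Rzk. Soundness of RSTT for simplicial objects in ∞-toposes comes from [RS17, Shu19, Wei22].

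The converse matters because RSTT⁺ lacks many tools of the analytic theory, among them opposite categories, presheaf categories, and straightening. A user who can state a known theorem has had no general reason to expect that it can be formalised.

The usual route to completeness interprets the syntax in presheaves on itself. It does not answer this question, because the interval of the resulting model is not the simplicial one. Indeed, RSTT has models that are not categories of simplicial objects [Ras25].

### 1.2 This Paper: Completeness and Its Limit

We define order in Section 2 and show on an example how a classical theorem yields a synthetic proof. Section 3 fixes the syntax and the models.

In Section 4 we build from the syntax a *nerve* with values in a standard model. It preserves Σ-types and extension types up to isomorphism, and identity types up to equivalence. It need not preserve Π-types. In Section 5 a logical relation measures this failure. The relation is an equivalence at order zero and a function at order one, and at order two it still reflects global elements. This gives both completeness theorems.

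In Section 6 we show that the failure at order three cannot be repaired. Over an $n$-simplex, and up to a relative double negation, the interval has only $n+2$ points. Statements of order three can use this to express truth in all finite structures.

The metatheory is classical. Two proofs are deferred to the appendices.

## 2 Statements and Their Order

We write $\langle \prod_{t:K} A \mid L \mapsto a\rangle$ for the extension type along a shape inclusion $L\subseteq K$, and $\prod_{t:K}A$ when $L$ is empty.

**Definition 2.1 (Statement).** A *parameter context* $\mathcal M$ is a finite dependent list with two kinds of entries:

- *type-family parameters*, each positing a type $B$ in a given context $\Xi\mid\Phi\mid\Gamma$;
- *term parameters* $v:A$, with $A$ a closed type.

A *statement* $\mathcal M\vdash T$ consists of $\mathcal M$ and a closed type $T$ over it. It is *provable* if $T$ has a closed term in RSTT⁺ over $\mathcal M$.

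This is the parameter layer of [KSA26] without abstract cubes and topes. A term parameter in a non-empty context can be closed by abstraction.

**Definition 2.2 (Order).** The unit type and the instances of type-family parameters have order $0$. Further,

$$\operatorname{ord}\textstyle\sum_{x:A}B=\max(\operatorname{ord}A,\operatorname{ord}B),\qquad \operatorname{ord}\prod_{x:A}B=\max(\operatorname{ord}A+1,\operatorname{ord}B),$$

$$\operatorname{ord}(x=_Ay)=\operatorname{ord}\langle\textstyle\prod_{t:K}A\mid L\mapsto a\rangle=\operatorname{ord}A .$$

The *order of a statement* $\mathcal M\vdash T$ is the maximum of

- $\operatorname{ord}T$,
- $\operatorname{ord}A+1$ for each term parameter $v:A$, and
- $\operatorname{ord}D+2$ for each type $D$ in the context of a type-family parameter.

A statement is *Horn* if it has order at most $2$ and $\operatorname{ord}T=0$.

Quantifying over a shape does not raise the order. The *terms* that occur in a type are unrestricted.

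**Remark 2.3 (Reduction to Horn form).** To prove $\prod_{x:A}T$ with $\operatorname{ord}A\le 1$, make $x$ a parameter. To prove $\mathsf{isContr}(T)$, prove $T$, and prove $x=y$ for parameters $x,y:T$. Hence the contractibility of a type of order $0$ reduces to two Horn statements, and so does the invertibility of a map between such types.

**Example 2.4 (Hypotheses of order one).** Let $A$ have order $0$. Its hom-types, and its types of diagrams of a fixed shape, have order $0$. The following conditions have order $1$, so they may be assumed in a Horn statement:

- $A$ is Segal, Rezk, or discrete;
- a family of order $0$ over $A$ is covariant or cocartesian;
- a map between types of order $0$ is an equivalence, or has an adjoint;
- $A$ has limits or colimits of a fixed shape.

**Example 2.5 (Recognising stable ∞-categories).** Let $A$ be a Rezk type with a zero object and chosen pullbacks. Here a square is a pullback if it is terminal in the extension type of squares over its cospan, and pushouts are dual. Assume that the loop map $\Omega:A\to A$ is an equivalence. We claim that RSTT⁺ proves every pullback square $p$ to be a pushout.

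All hypotheses have order at most $1$. The claim says that, for each square $q$ under the span of $p$, the type of morphisms from $p$ to $q$ under that span is contractible. By Remark 2.3, it reduces to two Horn statements.

In simplicial spaces, $A$ is a complete Segal space [RS17, Appendix A]. Evaluated at vertices, the hypotheses say that it is a pointed ∞-category with finite limits and an invertible loop functor. Such an ∞-category is stable [Lur17, Corollary 1.4.2.27], so both statements are true. By Theorem 5.7 they are provable. No step of the classical proof has to be internalised.

**Example 2.6 (Higher orders).** The Yoneda lemma [RS17, Theorem 9.1] asserts that a map out of a type of order $1$ is an equivalence. It has order $2$. A statement that assumes a limit of a diagram indexed by a type parameter has order at least $3$, and our completeness theorems do not cover it.

## 3 Review of RSTT⁺ and Its Standard Models

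### 3.1 Syntax

RSTT⁺ has the cube and tope layers of the strict interval, the term formers $\mathsf{rec}_\bot$ and $\mathsf{rec}_\vee$, and extension types [RS17, §§2–3]. It has unit, Σ-, and Π-types with η, and identity types with based path induction. Its two axiom schemes are

$$\textstyle\prod_{x:A}\mathsf{isContr}(B)\to\mathsf{isContr}(\prod_{x:A}B),\qquad \prod_{t:K}\mathsf{isContr}(A)\to\mathsf{isContr}\langle\prod_{t:K}A\mid L\mapsto a\rangle .$$

The second is [RS17, Axiom 4.6]. Together they imply that identity types of products, over types and over shapes, are computed pointwise.

We use the fully annotated, algebraic presentation of the syntax. An interpretation is thus given by interpreting each operation and checking each equation.

Fix $\mathcal M$. Let $\mathcal C$ be the countable category of contexts and substitutions modulo definitional equality, with its presheaves $\mathrm{Ty}$ of types and $\mathrm{Tm}$ of terms. We write a context as $(K\mid\Gamma)$ with $K$ a shape, and we freely pack a telescope $\Gamma$ into one Σ-type.

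The *closed* contexts, those with $K=\Delta^0$, form a full subcategory $\mathcal C_0$. A *display map* is a map isomorphic to a projection $\Theta.A\to\Theta$. It is *trivial* if $A$ is provably contractible.

Extension types commute with Π, curry, and distribute over Σ. Restriction $\prod_KA\to\prod_LA$ is a display map whose fibres are extension types. These facts are [RS17, Theorems 4.1–4.4], and by the η-rules they hold up to isomorphism in $\mathcal C$.

### 3.2 Shapes

A *cell* in the variables $t_1,\dots,t_k$ is a tope $1\bowtie t_{\pi(1)}\bowtie\dots\bowtie t_{\pi(k)}\bowtie 0$. Here $\pi$ is a permutation, each $\bowtie$ is $\geq$ or $\equiv$, and at least one is $\geq$. Each cell is isomorphic to a simplex $\Delta^n=\{s_1\ge\dots\ge s_n\}$.

**Lemma 3.1 (Shapes).**

1. Every tope is equivalent to a finite disjunction of cells. The conjunction of two cells is a cell or $\bot$.
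2. The $\Delta^n$ span a copy of the simplex category in $\mathcal C$, and $|K|:=\mathcal C(\Delta^\bullet,K)$ is the finite simplicial set that interprets $K$.
3. A term of a type over $(K\mid\Gamma)$ is the same as a compatible family of terms over the contexts $(\Delta^n\mid\sigma^*\Gamma)$, for $\sigma:\Delta^n\to K$.

*Proof.* (1) By totality, the cells cover the cube. Conjoining an atom with a cell either changes nothing or collapses a segment of the chain, giving a cell or $\bot$.

(2) Over $\Delta^n$ the interval has the $n+2$ points $1,s_1,\dots,s_n,0$. A tope over $\Delta^n$ is provable exactly when it is true for $1>s_1>\dots>s_n>0$. One direction is soundness, and the other is induction on the tope. Hence $\mathcal C(\Delta^\bullet,K)$ is the usual simplicial subset of $(\Delta^1)^k$, with $\wedge$ and $\vee$ going to intersection and union.

(3) The claim holds for $\bot$ by $\mathsf{rec}_\bot$, and for cells by (2). It passes from $\phi$, $\psi$, and $\phi\wedge\psi$ to $\phi\vee\psi$ by $\mathsf{rec}_\vee$. By (1), induction on the number of cells concludes. ∎

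We call this last pattern *induction on cells*.

### 3.3 Models and Validity

Every Grothendieck ∞-topos is presented by a type-theoretic model topos, and injective model structures on simplicial presheaves are examples [Shu19]. The simplicial objects in a type-theoretic model topos form a model of RSTT⁺ [RS17, Appendix A; Wei22]. We call these the *standard models*.

In a standard model, contexts are arbitrary objects. Types over $G$ are maps from $G$ to a universe, which classifies the fibrations below a sufficiently large size bound. Identity types are path objects, and extension types are strict fibres of restriction maps. The type formers and the witnesses of the axioms are chosen in generic contexts, so they commute strictly with substitution. Our results hold for all such choices.

**Definition 3.2 (Validity).** Let $X$ be an object of a standard model, and read each shape $K$ as $X\times|K|$. An *interpretation of $\mathcal M$ over $X$* assigns to each parameter in turn a type or term of the model. The statement $\mathcal M\vdash T$ *holds* in it if the interpretation of $T$ has a section over $X$.

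A statement is *valid* if it holds in all interpretations, over all objects of all standard models. It is *true in simplicial spaces* if it holds in all interpretations over $X=1$ in bisimplicial sets.

Provable statements are valid. The base $X$ accounts for the use of a theorem in a non-empty context. Remark 5.12 shows that it makes a difference.

## 4 From RSTT⁺ to Simplicial Objects: The Nerve

### 4.1 Spaces of Closed Terms

We first turn closed types into Kan complexes, in a way that respects context extension up to isomorphism.

**Proposition 4.1 (Resolution).** There is a tower $\dots\to Z_1^\bullet\to Z_0^\bullet=1$ of cosimplicial objects in $\mathcal C_0$, with every $Z_i^m$ provably contractible, such that the functor
$$H(Y)_m=\operatorname{colim}_i\mathcal C_0(Z_i^m,Y)$$
has the following properties.

1. It preserves existing finite limits. It sends display maps to Kan fibrations, and trivial display maps to trivial Kan fibrations.
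2. It sends equivalences of closed types to weak equivalences.
3. Every vertex of $H(T)$ lies in the component of a closed term of $T$.

The proof is given in Appendix A.

### 4.2 The Nerve

Let $\mathcal K\subseteq\mathcal C$ be the full subcategory on the contexts $(\Delta^n\mid\Gamma)$. For a presheaf $P$ on $\mathcal C$, such as a context, define a simplicial presheaf $hP$ on $\mathcal K$ by
$$hP(c)_m=\operatorname{colim}_iP(c\times Z_i^m).$$
Presheaves on $\mathcal K$ are not given as a standard model. We therefore re-index them.

**Definition 4.2 (Nerve).** The category $\mathbb D_1$ has as objects the pairs $(k,\Gamma)$ with $(\Delta^k\mid\Gamma)\in\mathcal K$. A morphism $(k,\Gamma)\to(k',\Gamma')$ is a map $u:\Delta^k\to\Delta^{k'}$ together with a substitution $g:u^*\Gamma'\to\Gamma$ over $\Delta^k$. Let $\mathbb D_0$ be the terminal subcategory on $(0,\varnothing)$.

Let $\mathbb D$ be $\mathbb D_0$ or $\mathbb D_1$. The *nerve* of $P$ is the functor from $\mathbb D$ to bisimplicial sets given by
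$$NP(k,\Gamma)_{n,m}=\coprod_{\sigma:\Delta^n\to\Delta^k}hP(\Delta^n\mid\sigma^*\Gamma)_m .$$
A morphism $(u,g)$ sends the summand $\sigma$ to the summand $u\sigma$, by restriction along $\sigma^*g$. We put $X=N1$, so that $X(k,\Gamma)=\Delta^k$.

The index $n$ is the categorical direction and $m$ is the spatial one. We write $\boxtimes$ for the external product. As a functor into diagrams over $X$, the nerve preserves finite limits. For a shape $K$ we have $NK=X\times|K|$.

**Lemma 4.3 (Lifts).** Fix $(k,\Gamma)$, a map of shapes $f:K\to\Delta^k$, a closed context $Y$, and a type $A$ over $(K\mid f^*\Gamma)\times Y$. Let $S$ be a finite simplicial set and $y:S\to H(Y)$ a map. These data induce a map $|K|\boxtimes S\to N\mathrm{Ty}(k,\Gamma)$.

Its lifts to $N\mathrm{Tm}(k,\Gamma)$ correspond, naturally in $K$ and $S$, to the lifts of $y$ to $H(Y.\prod_K\prod_{f^*\Gamma}A)$.

*Proof.* Both sides turn finite colimits in $S$ into limits, so let $S=\Delta^m$. A lift on the left is a compatible family, indexed by $\tau:\Delta^n\to K$, of elements of
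$$\operatorname{colim}_i\mathrm{Tm}\big((\Delta^n\mid\tau^*f^*\Gamma)\times Z_i^m,\;A[\tau,y]\big).$$
Since $|K|$ is finite, the family is defined at a single stage $i$. By Lemma 3.1(3) it is a term over $(K\mid f^*\Gamma)\times Z_i^m$. Abstracting over $K$ and $f^*\Gamma$ gives the bijection. ∎

**Lemma 4.4 (Exactness).**

1. The map $N\mathrm{Tm}\to N\mathrm{Ty}$ is objectwise a Reedy fibration.
2. If $P\to\mathrm{Ty}$ takes only provably contractible values, then the pullback of that map to $NP$ is objectwise a trivial fibration.
3. The nerve preserves products over shapes, and extension types, up to canonical isomorphism.

*Proof.* (1), (2) Consider a lifting problem against the pushout product of $\partial\Delta^n\subseteq\Delta^n$ with $S\subseteq\Delta^m$, where $S$ is a horn in (1) and the boundary in (2). Its bottom map gives $\sigma:\Delta^n\to\Delta^k$ and a type $A$ over $(\Delta^n\mid\sigma^*\Gamma)\times Y$, where $Y=Z^m_i$. By Lemma 4.3, it becomes a lifting problem of $S\subseteq\Delta^m$ against the image under $H$ of
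$$\textstyle Y.\prod_{\Delta^n}\prod_{\sigma^*\Gamma}A\;\longrightarrow\;Y.\prod_{\partial\Delta^n}\prod_{\sigma^*\Gamma}A .$$
This is a display map. If $A$ is contractible, it is trivial by the two axioms. Now apply Proposition 4.1(1).

(3) Let $A$ be a type over $\Theta\times K$. The pushforward along $N\Theta\times|K|\to N\Theta$ is computed objectwise, since $|K|$ is constant in $\mathbb D$. Its elements over an $(n,m)$-simplex of $N\Theta$ are lifts over $|\Delta^n\times K|\boxtimes\Delta^m$. By Lemma 4.3, these are the elements of $N(\Theta.\prod_KA)$ over that simplex. Extension types are pullbacks of restriction maps, so they are preserved too. ∎

### 4.3 The Nerve in a Standard Model

Let $\mathcal S$ be the category of $\mathbb D$-diagrams of bisimplicial sets, with the injective model structure. It is the standard model for the ∞-topos of functors from $\mathbb D$ to spaces.

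To make the nerve fibrant, we use the cobar construction $CG(d)=\operatorname{holim}_{d\to d'}G(d')$, given by the Bousfield–Kan formula in the spatial direction. It has the following standard properties (see [Shu19, §8]).

- It preserves limits, and exponentials by constant diagrams, since it is a weighted limit.
- It sends objectwise fibrations and trivial fibrations to injective ones. Indeed, its left adjoint, the bar construction, preserves weak equivalences and sends monomorphisms to projective cofibrations.
- The unit $G\to CG$ is an objectwise weak equivalence. It is an isomorphism if $G$ is spatially constant or if $\mathbb D=\mathbb D_0$.

Put $P^N=CNP$. Choose once a classifying map for the fibration $\mathrm{Tm}^N\to\mathrm{Ty}^N$. Composing with it assigns to each type $A$ over $\Theta$ a type $A^N$ over $\Theta^N$, and to each term $a:A$ a term $a^N:A^N$.

**Proposition 4.5 (Fibrant nerve).** In $\mathcal S$:

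- **(N1)** The assignments $A\mapsto A^N$ and $a\mapsto a^N$ respect definitional equality and commute strictly with substitution. Context extension is preserved up to canonical isomorphism, and $K^N=X\times|K|$.
- **(N2)** Unit, Σ-, and extension types are preserved up to canonical isomorphism.
- **(N3)** For $x:A^N$, the type $\sum_{y:A^N}(x=y)^N$ is contractible, by a witness that commutes with substitution.

*Proof.* (N1) and (N2) follow from Lemma 4.4 and the properties of $C$. For (N3), apply Lemma 4.4(2) to the map $\mathrm{Tm}\to\mathrm{Ty}$ that sends $x:A$ to $\sum_{y:A}x=y$. This gives a trivial fibration over $\mathrm{Tm}^N$. Choose one contraction of it, and obtain all the witnesses by pullback. ∎

For $f:(\prod_{x:A}B)^N$ and $a:A^N$, the nerve of the application term gives an element $f\cdot a:B^N(a)$. We use the same notation for application to a point of a shape.

## 5 Comparison and Completeness

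Throughout this section we reason in the internal language of $\mathcal S$ over $X$. The nerve always refers to the whole parameter context $\mathcal M$.

### 5.1 The Logical Relation

Suppose that an initial segment of $\mathcal M$ has been interpreted over $X$. Write $A'$ and $a'$ for the interpretations of types and terms over this segment. We relate them to $A^N$ and $a^N$ by gluing [Shu15, KHS19].

Each context $\Theta$ receives a *related context*. It has the same cube variables and topes, and for each variable of type $A$ it has three variables $a:A^N$, $a':A'$, and $r:R_A(a,a')$. Over it, each type $A$ receives a family of types $R_A(a,a')$, and each term $a$ receives a term $R_a:R_A(a^N,a')$. We leave the dependence on the related context implicit.

**Definition 5.1 (Logical relation).** Given $R_B$ and $R_v$ for the parameters of the segment, put

$$\begin{aligned}
R_{1}&=1,\\
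R_{\sum_AB}((a,b),(a',b'))&=\textstyle\sum_{r:R_A(a,a')}R_B(b,b'),\\
R_{\prod_AB}(f,f')&=\textstyle\prod_a\prod_{a'}\prod_{r:R_A(a,a')}R_B(f\cdot a,f'a'),\\
R_{\langle\prod_KA\mid L\mapsto a\rangle}(f,f')&=\langle\textstyle\prod_{t:K}R_A(f\cdot t,f't)\mid L\mapsto R_a\rangle .
\end{aligned}$$

For identity types, let $(x,x',r_x)$ be a related triple in $A$. Put
$$W=\textstyle\sum_{y:A^N}\sum_{p:(x=y)^N}\sum_{y':A'}\sum_{p':x'=y'}R_A(y,y'),\qquad w_0=(x,\mathsf{refl}^N,x',\mathsf{refl},r_x).$$
For a second related triple $(y,y',r_y)$, put
$$R_{x=y}(p,p')=\big(w_0=_W(y,p,y',p',r_y)\big).$$

The two axioms require a lemma.

**Lemma 5.2 (Contractibility).** For $c:\mathsf{isContr}(A)^N$ and $c':\mathsf{isContr}(A')$, there are maps in both directions between $R_{\mathsf{isContr}(A)}(c,c')$ and $\prod_{a,a'}\mathsf{isContr}(R_A(a,a'))$. They commute with substitution.

*Proof.* Write $c=(x,\gamma)$ and $c'=(x',\gamma')$. The map $y\mapsto(y,\gamma\cdot y)$ makes $A^N$ a retract of $\sum_y(x=y)^N$. By (N3), $A^N$ is contractible, and hence so is every $(x=y)^N$. The same holds for $A'$ and its identity types.

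Put $\tilde A=\sum_{a,a'}R_A(a,a')$. Every $R_A(a,a')$ is then equivalent to $\tilde A$, and the projection $W\to\tilde A$ is an equivalence. Unfolding Definition 5.1 gives
$$R_{\mathsf{isContr}(A)}(c,c')\simeq\textstyle\sum_{r:R_A(x,x')}\prod_{z:\tilde A}(x,x',r)=z .$$
The right side is logically equivalent to the contractibility of $\tilde A$. The maps are fixed expressions in the data and in the witness of (N3), so they commute with substitution. ∎

**Proposition 5.3 (Fundamental property).** Definition 5.1 extends to all terms over the segment, respecting substitution and definitional equality.

*Proof.* Variables go to the corresponding variables $r$. Pairs, projections, abstractions, applications, $\mathsf{rec}_\vee$, and $\mathsf{rec}_\bot$ go to the same operations of $\mathcal S$. For example,
$$R_{\lambda x.b}=\lambda a\,a'\,r.\,R_b,\qquad R_{f a}=R_f\,a^N\,a'\,R_a .$$
The first is well typed because $(\lambda x.b)^N\cdot a\equiv b^N(a)$, by (N1) applied to the β-rule. Likewise, (N1) applied to the boundary rule shows that the clause for extension types is well formed. The β-, η-, boundary, and tope equations follow from the same equations in $\mathcal S$.

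Put $R_{\mathsf{refl}}=\mathsf{refl}_{w_0}$. Let $j(y,p):E(y,p)$ be defined by path induction from $d$. We need an element of $R_E(j^N(y,p),j'(y',p'))$ for each $w=(y,p,y',p',r_y)$ and each path $w_0=w$. We define it by path induction in $W$. At $w_0$, the two arguments compute to $d^N$ and $d'$, so the base case is $R_d$. The computation rule holds because it holds in $\mathcal S$.

Finally, consider either axiom. By Lemma 5.2, the relation on its hypothesis says that the relation on the codomain family has contractible values. The relation on the product or extension type then has contractible values, by the same axiom in $\mathcal S$. Lemma 5.2 turns this into the required witness.

All clauses are built from operations that commute with substitution. ∎

### 5.2 The Generic Interpretation

**Definition 5.4 (Forward and backward types).** A type $A$ is *forward* if, over its related context, $\sum_{a'}R_A(a,a')$ is contractible for every $a:A^N$. It is *backward* if $\sum_aR_A(a,a')$ is contractible for every $a':A'$.

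**Lemma 5.5 (Low orders).** Suppose that the type-family parameters of the segment are forward and backward. Then types of order $0$ are forward and backward, and types of order $1$ are forward.

*Proof.* Both properties are stable under substitution, and they hold for the unit type. It suffices to prove four closure properties.

*Σ-types preserve each property.* After reordering, the type in question is a sum of contractible types over a contractible type.

*Extension types preserve each property.* Distributivity identifies $\sum_{f'}R(f,f')$ with
$$\langle\textstyle\prod_{t:K}\sum_{b'}R_A(f\cdot t,b')\mid L\mapsto(a',R_a)\rangle .$$
If $A$ is forward, this is contractible by relative function extensionality. The backward case is symmetric, by (N2).

*Identity types preserve each property.* The type $\sum_{w:W}(w_0=w)$ is contractible, and it can be written as
$$\textstyle\sum_{(y,p)}\ \sum_{(y',r_y)}\ \sum_{p'}R_{x=y}(p,p').$$
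The outer base is contractible by (N3). If $A$ is forward, so is the middle base. Hence the innermost sum is contractible. The backward case is symmetric.

*If $A$ is backward and $B$ is forward, then $\prod_AB$ is forward.* We have
$$\textstyle\sum_{f'}R(f,f')\;\cong\;\prod_{a'}\sum_{b'}\prod_{(a,r):\sum_aR_A(a,a')}R_B(f\cdot a,b').$$
The inner product ranges over a contractible type, so it is equivalent to its value at the centre. The sum over $b'$ is therefore contractible, and so is the whole product. ∎

**Proposition 5.6 (Generic interpretation).** Let $\mathcal M$ be the parameter context of a statement of order at most $2$. Then $\mathcal M$ has an interpretation over $X$, with a logical relation for which all type-family parameters are forward and backward.

*Proof.* We treat the parameters in turn, using Proposition 5.3 and Lemma 5.5 for the segment already interpreted.

For a term parameter $v:A$, the type $A$ has order at most $1$, so it is forward. Take $(v',R_v)$ to be the centre of $\sum_{a'}R_A(v^N,a')$.

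For a type-family parameter $B$ over $(K\mid d:D)$, the type $D$ has order $0$, so it is backward. Put
$$B'(d')=\textstyle\sum_{(d,r):\sum_dR_D(d,d')}B^N(d),\qquad R_B(d,d',r;\,b,b')=\big(((d,r),b)=b'\big).$$
Then $B$ is forward because singletons are contractible. It is backward because the base of the sum is contractible, which makes $b\mapsto((d,r),b)$ an equivalence. ∎

### 5.3 The Completeness Theorems

**Theorem 5.7 (Horn completeness).** A Horn statement is provable in RSTT⁺ if and only if it is true in simplicial spaces.

*Proof.* One direction is soundness. For the other, take $\mathbb D=\mathbb D_0$. Then $\mathcal S$ is bisimplicial sets and $X=1$, so $T'$ has an element in the generic interpretation. Since $T$ has order $0$, it is backward, and $T^N$ has an element. This is a vertex of $H(T)$. By Proposition 4.1(3), $T$ has a closed term. ∎

Conclusions of higher order need not be backward. For these we use the larger index category.

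**Lemma 5.8 (Fullness).** Let $\mathbb D=\mathbb D_1$, and let $A$ be any type over any context $\Theta$. For every term $b$ of $A^N$ over $\Theta^N$, there are a syntactic term $a:A$ over $\Theta$ and an identification $a^N=b$ over $\Theta^N$.

The proof is given in Appendix B. To apply the lemma, we first normalise the conclusion. A *clause* is a type $\prod_{t:K}\prod_{d:D}A$ with $\operatorname{ord}D\le1$ and $\operatorname{ord}A=0$.

**Lemma 5.9 (Clausal form).** Every type of order at most $2$ is provably equivalent to an iterated Σ-type of clauses.

*Proof.* The types with such a form include those of order $0$ and are stable under substitution. We check closure under the type formers.

- For a Σ-type, concatenate the two lists of clauses.
- For a product over a shape, or over a type of order at most $1$, distribute it over the sums and merge the new variable into $K$ or $D$.
- An identity type of an iterated sum is equivalent to an iterated sum of identity types of its components. An identity type of a clause is equivalent to a clause, by extensionality.
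- An extension type is equivalent to $\sum_{f:\prod_KA}(f|_L=a)$, which is covered by the previous cases. ∎

**Theorem 5.10 (Completeness at order two).** A statement of order at most $2$ is provable in RSTT⁺ if and only if it is valid.

*Proof.* Let $\mathcal M\vdash T$ be valid. By Lemma 5.9, we may assume that $T$ is an iterated sum of clauses $E_1,\dots,E_l$. Take $\mathbb D=\mathbb D_1$ and the generic interpretation. Validity gives an element $(f'_1,\dots,f'_l)$ of $T'$ over $X$.

We construct closed terms $F_j:E_j[F_1,\dots,F_{j-1}]$, together with witnesses $r_j:R_{E_j}(F_j^N,f'_j)$. Here $R_{E_j}$ is taken at the triples $(F_i^N,f'_i,r_i)$ for $i<j$.

Let $E_j=\prod_{t:K}\prod_{d:D}A$, and take $t:K$ and $d:D^N$. Since $D$ is forward, the type $\sum_{d'}R_D(d,d')$ has a centre $(d',r)$. Since $A$ is backward, we obtain
$$b(t,d):A^N\qquad\text{and an element of}\qquad R_A\big(b(t,d),\,f'_j\,t\,d'\big).$$

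By (N1), $b$ is a term over the nerve of the context $(K\mid D[F_1,\dots,F_{j-1}])$. Lemma 5.8 and abstraction give $F_j$, with identifications $F_j^N\cdot t\cdot d=b(t,d)$. Transport gives an element of $R_A(F_j^N\cdot t\cdot d,\,f'_j\,t\,d')$ at the centre $(d',r)$. By contractibility, it extends to all pairs $(d',r)$. This is $r_j$.

The tuple $(F_1,\dots,F_l)$ is a closed term of $T$. The converse is soundness. ∎

**Corollary 5.11 (Transfer and conservativity).**

1. A Horn statement true in simplicial spaces holds in every model of RSTT⁺. It is provable in declarative Rzk with the two extensionality axioms.
2. An extension of RSTT⁺ that proves only valid statements is conservative over RSTT⁺ for statements of order at most $2$.
3. An extension of RSTT⁺ that proves only statements true in simplicial spaces is conservative over RSTT⁺ for Horn statements.

*Proof.* Apply Theorems 5.7 and 5.10. For Rzk, use the faithfulness of the translation in [KSA26]. ∎

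**Remark 5.12 (Why the base is needed).** Theorem 5.7 fails for conclusions of order $1$. Take a proposition $O$, a family $P$ over $\Delta^1$, and maps $P(0)\to O$ and $P(1)\to O$. Consider the conclusion $\prod_{t:\Delta^1}(P(t)\to O)$.

It is true in simplicial spaces: either $O$ is terminal, or $O$ is empty and $P$ has no vertices. It fails over $X=\Delta^1$, with $O=\partial\Delta^1$ and $P$ the diagonal of $X\times\Delta^1$. So it is not provable.

## 6 Non-Axiomatisability at Order Three

**Theorem 6.1 (Non-axiomatisability).** The valid statements of order at most $3$ are not recursively enumerable. Hence a calculus whose theorems are recursively enumerable, and which proves only valid statements, misses infinitely many valid statements of order at most $3$.

We reduce from Trakhtenbrot's theorem [Tra50]: the relational first-order sentences true in all finite non-empty structures are not recursively enumerable. We may assume that the sentences have no equality, by axiomatising a congruence. We may also assume that they are built with $\bot$, $\to$, and $\forall$ from doubly negated atoms.

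### 6.1 The Encoding

Given such a sentence $\theta$, the statement $S_\theta$ has the following type-family parameters:

- a closed type $O$;
- a family $P$ over $(\Delta^1)^k$ for each $k$-ary relation symbol;
- a family $Q_\chi$ over $(\Delta^1)^k$ for each compound subformula $\chi$ with $k$ free variables.

Write $Q_\bot=O$ and $Q_{P(\vec x)}=P(\vec x)$. The term parameters say that all these families are families of propositions. They also give, at all points, maps in both directions
$$Q_{\chi\to\chi'}\;\leftrightarrow\;(Q_\chi\to Q_{\chi'}),\qquad Q_{\forall x.\chi}\;\leftrightarrow\;\textstyle\prod_{x:\Delta^1}Q_\chi .$$
The conclusion is $Q_\theta$. The types of the term parameters have order at most $2$, so $S_\theta$ has order at most $3$.

In an interpretation over $X$, the families are subobjects of the objects $X\times(\Delta^1)^k$ in an ∞-topos. The subobject $Q_\chi$ is the Heyting value of $\chi$, with variables ranging over $\Delta^1$ and with $\bot$ read as $O$.

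Write $\neg V$ for $V\Rightarrow O$, and call $V$ *regular* if $\neg\neg V=V$. The regular subobjects of an object form a Boolean algebra with least element $O$. Its meets and implications are those of the Heyting algebra. Universal quantification preserves regularity, so every subformula other than a bare atom has a regular value.

### 6.2 The Interval over a Simplex

Let $I_n$ be the set of the $n+2$ maps $\Delta^n\to\Delta^1$.

**Lemma 6.2 (Finite quantification).** Let $X=\Delta^n\times e$, with $e$ an object of the underlying ∞-topos. Let $V\subseteq X\times\Delta^1$ be regular. Then
$$\forall t.\,V(t)=\bigwedge_{s\in I_n}V(s)$$
as subobjects of $X$.

*Proof.* Let $M$ be the right side. It clearly contains the left side. For the converse, put $B=M\wedge\neg V\subseteq X\times\Delta^1$. By regularity of $V$, it suffices to show $B\le O$. By construction, $B(s)\le O$ for every $s\in I_n$.

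For a simplicial set $K$, a subobject $U$ of $K\times e$ is a family of subobjects $U_x\subseteq e$, indexed by the simplices of $K$, with $U_x\le U_{x\beta}$ for every simplicial operator $\beta$.

Take a simplex $(\alpha,t)$ of $\Delta^n\times\Delta^1$. Factor $\alpha=\iota\rho$ with $\rho$ surjective and $\iota$ injective, and choose a section $\varsigma$ of $\rho$. The monotone map $t\varsigma$ extends along $\iota$ to some $s\in I_n$. Then
$$B_{(\alpha,t)}\le B_{(\alpha\varsigma,\,t\varsigma)}=B_{(\iota,\,s\iota)}\le O_\iota\le O_{\iota\rho}=O_\alpha .\qquad∎$$

*Proof of Theorem 6.1.* We show that $S_\theta$ is valid exactly when $\theta$ is true in all finite non-empty structures.

First let $X=\Delta^n\times e$. By Lemma 6.2 and induction on subformulas, $Q_\theta$ is the value of $\theta$ in a Boolean-valued structure. Its domain is $I_n$, its truth values are the regular subobjects of $X$, and its relations are the $\neg\neg P(\vec s)$.

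Suppose that $\theta$ is true in all finite non-empty structures. Its expansion over $I_n$ is then a propositional tautology, so $Q_\theta=X$. An arbitrary $X$ is covered by the objects $\Delta^n\times X_n$, and Heyting values commute with pullback. So $Q_\theta=X$ in every interpretation. The fibration interpreting $Q_\theta$ is therefore trivial, and it has a section.

Suppose instead that $\theta$ fails in a finite structure. Since there is no equality, we may duplicate an element and so take the domain to be $I_n$ for some $n$. In simplicial spaces, put $X=\Delta^n$ and $O=\partial\Delta^n$. Let each $P$ be the union of the graphs of the tuples $\vec s$ in the corresponding relation, and let the $Q_\chi$ be the Heyting values. This interprets all parameters.

The only regular subobjects of $X$ are $O$ and $X$. Looking at the top simplex shows that $\neg\neg P(\vec s)=X$ exactly when $\vec s$ is in the relation. Hence $Q_\theta=O$, which has no section over $X$. ∎

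**Example 6.3 (A valid statement without a proof).** Let $\theta$ say that an irreflexive transitive relation has a maximal element. Then $S_\theta$ is valid. RSTT⁺ also has a model in sets, with the interval interpreted as any linear order with distinct endpoints. An infinite order carries a relation refuting $\theta$. Taking $O$ empty shows that $S_\theta$ is not provable.

## 7 Related Work

*Simplicial type theory.* The theory and its semantics are due to Riehl and Shulman [RS17], and strict stability to Weinberger [Wei22]. Our notion of statement comes from the parameter layer of Kudasov, Sim, and Ahrens [KSA26]. They compare two syntaxes, whereas we compare the syntax with its intended models.

Rasekh [Ras25] constructs models that are not equivalent to categories of simplicial objects. By Theorem 5.10, no model of RSTT⁺ can refute a valid statement of order at most two. De Jong, Kraus, and Ljungström [dJKL26] prove synthetically that Segal types have unique fillers for all inner horns. For each fixed horn, this reduces to Horn statements.

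Modal extensions [GWB26] and directed univalence [CRS26] enlarge what can be stated. Corollary 5.11 bounds what such extensions can add to the original language, whenever they meet its soundness hypotheses.

*Completeness and internal languages.* The closest results concern theories without shapes. Awodey and Rabe [AR11] prove Kripke completeness for extensional type theory. Kapulkin and Szumiło [KS19] treat the internal language of finitely complete ∞-categories, and Cherradi [Che25] that of locally cartesian closed ones. The shape-free cases of our completeness theorems are what these results lead one to expect. Maruyama [Mar26] gives a completeness theorem for a geometric form of homotopy type theory. The new requirement here is that the interval be the standard simplicial one, and this requirement is what makes completeness stop at order two.

*Techniques.* The logical relation is a gluing construction in the style of Shulman [Shu15] and of Kaposi, Huber, and Sattler [KHS19]. Relations that are both forward and backward are the span equivalences of Kapulkin and Lumsdaine [KL18]. Proposition 4.1 is a small object argument, related to the homotopy theory of pro-objects [BS16] and to Henry's algebraic models of homotopy types [Hen16]. The category $\mathbb D_1$ is the familiar fibrewise opposite of a fibration. The use of the cobar construction follows [Shu19]. Reading $\bot$ as an arbitrary proposition follows Friedman [Fri78], and naming subformulas is Tseitin's device.

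## 8 Conclusion and Future Work

For universe-free statements with concrete shapes, RSTT⁺ proves every Horn statement true in simplicial spaces and every valid statement of order at most two. No sound effective calculus does the same at order three.

Several questions remain open. Our results do not cover abstract cube and tope parameters. They give no bound on the size of the synthetic proofs, and they concern declarative Rzk rather than its incomplete checker. Finally, limits indexed by a type parameter live at order three, where our counterexamples are logical in character. A natural fragment containing such limits might still be complete.

## Appendix A. Construction of the Resolution

This appendix proves Proposition 4.1.

**The tower.** Start with $Z_0^m=1$, and write $H^i(Y)_m=\mathcal C_0(Z_i^m,Y)$. Consider a lifting problem of $\partial\Delta^n\subseteq\Delta^n$ against $H^i(Y.A)\to H^i(Y)$, with $A$ contractible. It consists of a map $y:Z_i^n\to Y$ and, for each non-surjective $\beta:[m]\to[n]$, a term $a_\beta:A[y\beta]$ over $Z_i^m$. These terms satisfy $a_\beta[\alpha]\equiv a_{\beta\alpha}$.

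Let $Z_{i+1}^m$ extend $Z_i^m$ by a variable $a_\rho:A[y\rho]$ for each surjection $\rho:[m]\to[n]$. An operator $\alpha$ acts on the old variables as before, and substitutes $a_{\rho\alpha}$ for $a_\rho$. The equation $a_\beta[\alpha]\equiv a_{\beta\alpha}$ now holds for all $\beta$, so $Z_{i+1}^\bullet$ is cosimplicial. Its contexts are contractible, and $a_{\mathrm{id}}$ solves the problem.

There are countably many problems at each stage, so we can schedule the steps to solve each one eventually. Every problem for $H$ arises at a finite stage. Hence $H$ sends trivial display maps to trivial Kan fibrations. As a filtered colimit of representables in each degree, it preserves existing finite limits.

**Display maps.** Call an inclusion of simplicial sets *good* if it lifts against $H(Y.A)\to H(Y)$ for every $Y$ and $A$. Good inclusions are closed under pushout and composition. Let $PA$ be the context $(Y,\;x,x':A,\;e:x=x')$. By a *homotopy* we mean a map into $H(PA)$.

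*(a) Homotopy extension.* Consider a lifting problem $(a,y)$ for $S\subseteq S'$. Suppose that $y$ has a lift $b$ whose restriction to $S$ is homotopic to $a$. The first endpoint map $PA\to Y.A$ is a trivial display map, so the homotopy extends over $b$ to $S'$. Its second endpoint solves the problem.

*(b) Every vertex $v:\Delta^0\to\Delta^n$ is good.* At a finite stage, a problem consists of $y:Z^n\to Y$ and a term $a:A[yv]$ over $Z^0$. Let $r:Z^n\to Z^0$ be the codegeneracy, so that $rv=\mathrm{id}$. Contractibility of $Z^n$ gives paths $\gamma(z):v(rz)=z$. Let $b(z)$ be the transport of $a(rz)$ along $\gamma(z)$. For $w:Z^0$, the loop $\gamma(vw)$ is equal to $\mathsf{refl}$, again by contractibility. So $b(vw)=a(w)$, and (a) applies.

*(c) Cancellation.* Let $S\subseteq S'\subseteq S''$, with $S\subseteq S'$ and $S\subseteq S''$ good. We claim that $S'\subseteq S''$ is good. Given a problem $(a,y)$, extend $a|_S$ to a lift $b$ on $S''$. The pair $(b|_{S'},a)$ is a map into $H(Y,\;x,x':A)$, and on $S$ it lifts to $H(PA)$ by reflexivity. Since $S\subseteq S'$ is good, it lifts on $S'$. Now (a) applies.

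*(d) Horns.* The horn $\Lambda^n_k$ is a cone with apex $k$. So $\{k\}\subseteq\Lambda^n_k$ is a composite of pushouts of horn inclusions of dimension less than $n$, and it is good by induction on $n$. By (b) and (c), $\Lambda^n_k\subseteq\Delta^n$ is good. This proves (1).

**Equivalences.** For an equivalence $f:Y\to Y'$, both projections out of $(y:Y,\;y':Y',\;e:fy=y')$ are trivial display maps. The map $f$ is a section of the first followed by the second. This proves (2).

**Vertices.** A vertex of $H(T)$ is a map $b:Z_i^0\to T$. Let $z_0$ be the centre of $Z_i^0$. The contraction gives a vertex of $H(PT)$ with endpoints $b(z_0)$ and $b$. The two endpoint maps agree on components, since both are retractions of the weak equivalence $H(T)\to H(PT)$. This proves (3). ∎

## Appendix B. Fullness of the Nerve

This appendix proves Lemma 5.8. Write $\Theta=(K\mid D)$.

Terms of $A^N$ up to identification are the components of the space of sections of $(\Theta.A)^N\to\Theta^N$. Since $N\to CN$ is a natural weak equivalence, we may compute this space for $N(\Theta.A)\to N\Theta$, in the ∞-category of diagrams over $X$.

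We show that it is equivalent to $H(\prod_K\prod_DA)$, with each syntactic term corresponding to its nerve. Proposition 4.1(3) then gives the lemma. All presheaves below are presheaves of spaces.

**Step 1: removing the re-indexing.** Diagrams over $X$ are presheaves on the category $\mathbb E$ of elements of $X$. Its objects are the pairs $(\sigma:\Delta^n\to\Delta^k,\Gamma)$. A morphism $(\sigma,\Gamma)\to(\sigma',\Gamma')$ consists of $\alpha:\Delta^n\to\Delta^{n'}$ and $(u,g):(k',\Gamma')\to(k,\Gamma)$, with $\sigma=u\sigma'\alpha$. We have $N=q^*h$ for the functor
$$q:\mathbb E\to\mathcal K,\qquad q(\sigma,\Gamma)=(\Delta^n\mid\sigma^*\Gamma).$$

We claim that $q^*$ is fully faithful. It suffices that the counit $q_!q^*\to\mathrm{id}$ be invertible on representables. Fix $f:c_0\to c_1$ in $\mathcal K$, with $c_1=(\Delta^{n_1}\mid\Gamma_1)$. By the coend formula, the fibre of the counit over $f$ is the nerve of the category $\mathcal F$ of triples
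$$(e\in\mathbb E,\;x:c_0\to qe,\;z:qe\to c_1)\qquad\text{with }zx=f .$$

Let $\beta$ be the map of simplices underlying $f$. Project $\mathcal F$ to the category of factorisations of $\beta$, which has an initial object. This projection is a Grothendieck fibration. The cartesian lift of $\alpha$ is $(\sigma\alpha,\Gamma)\to(\sigma,\Gamma)$. Its image under $q$ is a pullback of $\alpha$, so $x$ factors uniquely through it.

The fibre over a factorisation $\beta=\beta_1\beta_0$ has the terminal object $(\mathrm{id},\beta_1^*\Gamma_1)$. Indeed, a morphism to it from $((\sigma,\Gamma),x,z)$ must have $u=\sigma$ and $g$ induced by $z$, and these data do define a morphism.

By Quillen's Theorem A for fibred categories [Qui73], $\mathcal F$ is weakly contractible. This proves the claim. Our space is therefore the space of sections of $h(\Theta.A)\to h\Theta$.

**Step 2: restricting to substitutions.** Let $y\Theta$ be the set-valued presheaf $\mathcal C(-,\Theta)$ on $\mathcal K$. Let $\mathcal W$ be the class of maps inverted by $\operatorname{Map}(-,h\Psi)$ for every context $\Psi$. It is closed under homotopy colimits. We claim that the canonical map $y\Theta\to h\Theta$ lies in $\mathcal W$.

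In degree $m$, the presheaf $h\Theta$ is $\operatorname{colim}_iy(K\mid Z_i^m\to D)$. A simplicial presheaf is the homotopy colimit of its degrees, and sequential colimits are homotopy colimits. So it suffices to treat $y(w)$, where $w:(K\mid D)\to(K\mid Z\to D)$ is the constant-function map and $Z$ is contractible. The map $w$ is a fibrewise equivalence.

By Lemma 3.1(2), $y$ sends a context over $\bot$ to the empty presheaf. It sends a context over $\phi\vee\psi$ to the union of its restrictions to $\phi$ and $\psi$, which is a homotopy pushout. By induction on cells, we may therefore assume that $K$ is a simplex. For $\Psi=(L\mid E)$, the Yoneda lemma then gives
$$\operatorname{Map}(y\Theta,h\Psi)\simeq h\Psi(\Theta)=\coprod_{f:K\to L}H\big(\textstyle\prod_K\prod_Df^*E\big).$$
On each summand, precomposition with $w$ is the image under $H$ of an equivalence of closed types. Proposition 4.1(2) proves the claim.

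Taking $\Psi=\Theta$ and $\Psi=\Theta.A$, we see that our space is the space $\mathrm{Lift}(\Theta)$ of lifts of $y\Theta\to h\Theta$ to $h(\Theta.A)$.

**Step 3: computing the lifts.** Application defines a map
$$H\big(\textstyle\prod_K\prod_DA\big)\longrightarrow\mathrm{Lift}(\Theta).$$
It is natural in subshapes of $K$, and it sends a closed term to the lift induced by that term. We show by induction on cells that it is an equivalence.

- For $K=\bot$, both sides are points.
- For a cell, $\mathrm{Lift}(\Theta)$ is the homotopy fibre of $h(\Theta.A)(\Theta)\to h\Theta(\Theta)$ over the identity. On each summand of the formula in Step 2, this map is the image under $H$ of a display map, so it is a Kan fibration. Its strict fibre is $H(\prod_K\prod_DA)$.
- For $K=\phi\vee\psi$, both sides are the homotopy pullback of their values on $\phi$ and $\psi$ over $\phi\wedge\psi$. On the right, this follows from the homotopy pushout in Step 2. On the left, the square is a strict pullback by $\mathsf{rec}_\vee$, and the restriction maps are Kan fibrations by Proposition 4.1(1). ∎
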